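\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf The hammer and the dance: optimal limited quarantine for a SIR model with two groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the final size of a SIR epidemic in two groups with reciprocal contacts, using a common quarantine with a limited budget. In a homogeneous population the solution is known to be one strict lock-down. With two groups it depends on the sign of the determinant of the contact matrix. We assume that initially one group is more exposed and that its share of the infected is not growing. If the determinant is nonnegative, and that group keeps more susceptible contacts along the uncontrolled epidemic, every optimal control is a single lock-down. Suppose instead that the determinant is negative, and that a permanent lock-down would stop the epidemic short of herd immunity. Then, for all large budgets, every optimal control starts with a strict lock-down, later imposes infinitely many lock-downs that accumulate at a finite time, and then follows a singular arc. This arc holds the effective reproduction number close to one and uses almost all the budget. The second case includes contact matrices arbitrarily close to homogeneous mixing.
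\end{abstract}

\section{Introduction}

Early in the Covid-19 pandemic, Pueyo \cite{Pueyo} proposed a policy that he called \emph{the hammer and the dance}: a strict lock-down that brings prevalence down, followed by a long period of milder measures that keep it low. Optimal control theory for the SIR model \cite{KM} recommends something quite different when the aim is to minimize the final size with a limited amount of quarantine. One should let the epidemic grow and then spend the whole allowance on one strict lock-down.

Balderrama, Peressutti, Pinasco, S\'anchez de la Vega and Vazquez \cite{BPPSV} organized this problem around three questions:
\begin{enumerate}
\item At what time should the lock-down start?
\item Can anything be gained by dividing it into several periods?
\item Is the hammer and the dance a good way to use the allowance?
\end{enumerate}
They proved that in a homogeneous population the optimal control is bang-bang with one lock-down, and they proposed the role of a network of contacts as a subject for further study.

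The optimality of one lock-down has been established under several constraints \cite{BD,BDPV,BL,FIL,Ket}. Bliman et al.\ \cite{Bliman26} recently showed that a known change in the transmission rate can raise the number of lock-downs to two, but no further. Intermediate levels of quarantine appear when a hospital constraint is added \cite{BPSV,MSW}. On heterogeneous networks, Atias and Assaf \cite{AA} optimize the starting time of a quarantine that is assumed to be one interval. In a model of voluntary confinement, the simulations of \cite{MRV} find only marginal gains from splitting. In the preprint version of \cite{BL}, the inclusion of several types of individuals is listed among the extensions that are not expected to change the qualitative picture.

In this article we show that two types are enough to change the answers to all three questions. We keep one control for the whole population, a linear budget and constant parameters, and we impose no hospital constraint. Let $A$ be the symmetric contact matrix, and let $\tau$ be the length of strict lock-down that the budget can pay for. We assume that initially one group is more exposed and that its share of the infected is not growing.

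Suppose first that mixing is assortative or proportionate ($\det A\ge0$), and that the same group keeps more susceptible contacts along the uncontrolled epidemic. Theorem \ref{th:single} shows that every optimal control is then a single lock-down, for every $\tau$.

Suppose now that mixing is disassortative ($\det A<0$), and that a permanent lock-down would not lead to herd immunity. Our main result, Theorem \ref{th:main}, shows that for all large $\tau$ every optimal control is a hammer followed by a dance. The hammer starts immediately and lasts a time of order $\log\tau$. The dance lasts a time of order $\tau$ and keeps prevalence of order $1/\tau$. Between them there are \emph{infinitely many} separate lock-downs, so no piecewise continuous control is optimal. Under the same hypotheses, Theorem \ref{th:value} shows that an on--off policy with $n$ lock-downs, however long they are, misses the best possible final size by at least a constant times $1/n$.

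The mechanism is the following. As susceptibles are depleted, the composition of the infected population lags behind the leading eigenvector of the next generation matrix, and the lag grows with prevalence. Under disassortative mixing the lag directs infections to the less exposed group, whose immunity contributes less to herd immunity. High prevalence is therefore wasteful in itself.

It is known that the herd immunity level depends on how immunity is distributed, and that interventions can affect it \cite{BBT,DiLauro}. The contrast between assortative and disassortative mixing also appears in static vaccination problems \cite{DDZ}. The accumulation of switches is Fuller's phenomenon \cite{Fuller,ZB}, and the obstruction to a regular junction with a singular arc of order two is classical \cite{MP}. Our main task is to prove that globally optimal trajectories actually reach such an arc. In the last step we adapt the energy method for compactly supported solutions \cite{ADS,Bernis}.

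The paper is organized as follows. Section \ref{se:model} describes the model and Section \ref{se:nec} gives the necessary conditions. Sections \ref{se:ass} and \ref{se:dis} treat the two signs of $\det A$. Section \ref{se:ex} gives examples and Section \ref{se:con} discusses the results. Some computations are collected in the Supplement.

\section{Description of the model}\label{se:model}

Let $x_i$ and $y_i$ be the fractions of the total population that belong to group $i=1,2$ and are susceptible and infected, respectively. The matrix $A=(a_{ij})$ is symmetric and nonnegative, with $a_{12}>0$. We write $X=\operatorname{diag}(x)$ and $f=Ay$, and $\circ$ denotes the componentwise product. Given $\gamma,\tau>0$, $0<\sigma_1<\sigma_0$ and initial data $x^0,y^0\in(0,\infty)^2$, we consider the following problem over measurable controls:
\begin{subequations}\label{problem}
\begin{align}
\max\quad&J=x_1(\infty)+x_2(\infty)\\
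\text{s.t.}\quad&x'=-\gamma\sigma XAy,\qquad y'=\gamma\sigma XAy-\gamma y,\\
&\sigma_1\le\sigma(t)\le\sigma_0,\qquad\int_0^\infty(\sigma_0-\sigma)\,dt\le(\sigma_0-\sigma_1)\tau.
\end{align}
\end{subequations}
Controls that agree almost everywhere are identified.

The matrix $XA$ has real eigenvalues $\lambda(x)>\lambda_-(x)$, with $\lambda>0$ and $\lambda_-$ of the sign of $\det A$. The effective reproduction number is $\sigma\lambda(x)$, and herd immunity means $\sigma_0\lambda(x)\le1$. Let $x^H$ be the limit of $x$ under the permanent lock-down $\sigma\equiv\sigma_1$, and put $\lambda^H=\lambda(x^H)$. We use the following hypotheses.
\begin{itemize}
\item[(H1)] At $t=0$ we have $f_1>f_2$ and $x_1f_1/y_1\le x_2f_2/y_2$.
\item[(H2)] Along the solution with $\sigma\equiv\sigma_0$ we have $(Ax)_1>(Ax)_2$ for all $t\ge0$.
\item[(H3)] $\sigma_0\lambda^H>1$.
\end{itemize}
Hypothesis (H1) holds if $(Ax^0)_1>(Ax^0)_2$ and $y^0$ is a positive eigenvector of $X^0A$, which is the composition that a small outbreak acquires. Hypothesis (H2) holds if $a_{11}\ge a_{12}\ge a_{22}$ and these numbers are not all equal. Hypothesis (H3) holds if $\sigma_1\lambda(x^0)<1<\sigma_0\lambda(x^0)$ and $y^0$ is small.

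We change time by $ds=\gamma\sigma\,dt$ and denote $d/ds$ by a dot. With $u=1/\sigma$ and $u_j=1/\sigma_j$, the constraints become
\begin{equation}\label{sys}
\dot x=-XAy,\qquad\dot y=(XA-u)y,\qquad u_0\le u\le u_1,\qquad\int_0^\infty(u-u_0)\,ds\le B,
\end{equation}
where $B=\gamma(1-\sigma_1/\sigma_0)\tau$. We call the last integral the cost, and we write $J_B$ for the optimal value. The letters $c,C$ denote positive constants that depend neither on $B$ nor on the control, and $a\asymp b$ means $cb\le a\le Cb$.

Put $Z(s)=\int_0^sy$. Then $x_i=x_i^0e^{-(AZ)_i}$, and $\dot x+\dot y=-uy$ gives $Z\le(x^0+y^0)/u_0$. Hence $x$ stays in a fixed compact subset of $(0,\infty)^2$, and $y\to0$. We write $x_\infty=x(\infty)$, and $Z^H$ for the limit of $Z$ when $u\equiv u_1$.

\begin{proposition}\label{pr:ex}
Problem \eqref{problem} has a solution. Every control of finite cost satisfies $\lambda(x_\infty)<u_0$. Moreover $\lambda^H<u_1$.
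\end{proposition}

\begin{proof}
The admissible controls form a weak$^*$ compact subset of $L^\infty$, and $x(s)$ depends continuously on them. So $J=\inf_s(x_1+x_2)(s)$ is upper semicontinuous and attains its maximum.

Let $v_\infty$ be a positive eigenvector of $AX_\infty$. Then $v_\infty\cdot\dot y\ge(\lambda(x_\infty)-u)\,v_\infty\cdot y$. Since $y\to0$, the integrals $\int_0^s(u-\lambda(x_\infty))$ tend to $+\infty$. This gives both inequalities.
\end{proof}

Let $v=(\nu,1)$ be the positive eigenvector of $AX$, and let $e$ be the positive eigenvector of $XA$ with $v\cdot e=1$. Put $e_-=(1,-\nu)$, $v_-=(e_2,-e_1)$ and $k=\lambda-\lambda_-$. All of these are smooth functions of $x$. The bases $(e,e_-)$ and $(v,v_-)$ are dual, $XAe_-=\lambda_-e_-$, and $Ae$ is parallel to $v$. The number $\nu$ is the positive root of the concave quadratic
\begin{equation}\label{Q}
Q(r)=(1,-r)\cdot AX(r,1),
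\end{equation}
and $Q(0)>0$. In particular, $\nu>1$ if and only if $(Ax)_1>(Ax)_2$.

We define the weighted prevalence $Y$ and the lag $\xi$ by
\begin{equation}\label{dec}
y=Y(e+\xi e_-),\qquad\text{so that}\qquad XAy=\lambda y-kY\xi e_-.
\end{equation}
Thus the derivative of $\theta=y_1/y_2$ has the sign of $-\xi$, and the second part of (H1) says that $\xi(0)\ge0$. In the Supplement we check that
\begin{equation}\label{Yxi}
\dot Y=(\lambda-u+bY)Y,\qquad\dot\xi=-k\xi+(h+b_1\xi)Y,
\end{equation}
where $b,b_1$ are smooth functions of $(x,\xi)$, and $h(x)$ is smooth and has the sign of $\nu-1$.

\begin{lemma}\label{le:order}
Assume (H1), and also (H2) if $\det A\ge0$. For every measurable $u$ with values in $[u_0,u_1]$:
\begin{enumerate}
\item $f_1>f_2$, $\nu>1$, $0\le\xi\le C$ and $y_1\asymp y_2\asymp Y\asymp-\dot\lambda$.
\item If $\det A\ge0$, then $\dot\nu\le0$. If $\det A<0$, then $\dot\nu\ge0$ and $\nu\ge f_1/f_2\ge f_1(0)/f_2(0)$.
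\item Unless $u\equiv u_1$, we have $Z_1(\infty)>Z^H_1$. At the time $s^H$ when $Z_1=Z_1^H$ we have $Z_2\le Z_2^H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $M(\theta)=(a_{11}\theta+a_{12})/(a_{12}\theta+a_{22})$ has the sign of $\det A$. We have $f_1/f_2=M(\theta)$ and $\nu=M(e_1/e_2)$. The hypotheses give $\nu(0)>1$. Let $[0,s_*)$ be the maximal interval on which $\nu>1$. There $\xi\ge0$ by \eqref{Yxi}, so $\theta$ is nonincreasing and $\theta\ge e_1/e_2$.

We compare $Z$ with the path $Z^{(j)}$ of the constant control $u_j$. For $j=0,1$,
\[
y=\dot Z=G^j(Z)+D^j,\qquad G^j(Z)=x^0+y^0-x(Z)-u_jZ,\qquad D^j=\int_0^s(u_j-u)y.
\]
The fields $G^j$ are cooperative and $D^0\le0\le D^1$, so $Z^{(1)}(s)\le Z(s)\le Z^{(0)}(s)$.

Write the three paths as graphs $Z_2=g(Z_1)$ and $Z_2=g_j(Z_1)$. For $s'\le s<s_*$ we have $(-1,\theta(s))\cdot y(s')\le0$, with equality at $s'=s$. Since $g'=1/\theta$, this gives $G^1_1g'\le G^1_2$ and $G^0_1g'\ge G^0_2$ along $Z$. The function $g_j$ satisfies the corresponding equality, and $G^j_1>0$ near each point of its graph. By comparison, $g_0\le g\le g_1$ on the common domains, up to time $s_*$.

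We claim that $s_*=\infty$. If $\det A<0$, this follows from $\nu\ge M(\theta)\ge M(\theta(0))>1$. Let $\det A\ge0$, so that $f_1/f_2\ge\nu$ before $s_*$. If $a_{22}\le a_{12}$, then $a_{11}\ge a_{12}$ and the rows of $A$ differ, so $\nu>1$ for every $x$. If $a_{22}>a_{12}$, then $x_1/x_2$ increases with $Z_2$. The inequality $(a_{11}-a_{12})x_1>(a_{22}-a_{12})x_2$ holds on the graph of $g_0$ by (H2). As $g\ge g_0$, it would also hold at a finite $s_*$, which is impossible.

Item 1 follows, since $e_1/e_2\le\theta\le\theta(0)$. Next, $x_1/x_2$ decreases because $f_1>f_2$. The ratio $e_1/e_2$ is the positive solution of $r=(x_1/x_2)M(r)$, so it decreases too. This proves item 2.

Finally, if $u\not\equiv u_1$, then $G^1_1(Z(\infty))=-D^1_1(\infty)<0=G^1_1(Z^H)$. Since $Z(\infty)\ge Z^H$ and $G^1_1$ increases with $Z_2$, we get $Z_1(\infty)>Z^H_1$. The last assertion is $g\le g_1$.
\end{proof}

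Since $\int_0^\infty|b|Y\le C$, equation \eqref{Yxi} gives
\begin{equation}\label{expY}
Y(s')\asymp Y(s)\exp\int_s^{s'}(\lambda-u)\qquad\text{for all }s\le s'.
\end{equation}

\section{First order necessary conditions}\label{se:nec}

Let $u$ be optimal. Keeping $u$ fixed, regard $-J$ as a function of the state $(x,y)$ at time $s$. Since $\lambda(x_\infty)<u_0\le u$, the component $y$ of all nearby solutions decays exponentially and the variational equations converge. This function is therefore $C^1$ near the trajectory. Its gradient $(p,q)$ along the trajectory solves
\begin{equation}\label{adj}
\dot p=-f\circ(q-p),\qquad\dot q=uq-AX(q-p).
\end{equation}
As $s\to\infty$ we have $y\to0$ and $\int_s^\infty(u-u_0)\to0$. Linearizing at $(x_\infty,0)$, we obtain
\begin{equation}\label{final}
p\to(-1,-1),\qquad q\to q_\infty=(u_0-AX_\infty)^{-1}Ax_\infty>0.
\end{equation}
We define
\[
\Phi=q\cdot y,\qquad N=AXp,\qquad\pi=q\cdot e_-=q_1-\nu q_2.
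\]
Equations \eqref{adj} and \eqref{final} give
\begin{equation}\label{N}
\dot\Phi=N\cdot y,\qquad\dot q=(u-AX)q+N,\qquad\dot N=A\dot Xq,\qquad\pi(\infty)=\frac{\lambda_-(1-\nu)}{u_0-\lambda_-}\bigg|_{x=x_\infty}.
\end{equation}

\begin{lemma}\label{le:pmp}
An optimal control uses the whole budget and equals $u_0$ for large $s$. There is $\mu>0$ such that, with $\phi=\Phi-\mu$, we have $u=u_1$ where $\phi>0$ and $u=u_0$ where $\phi<0$. Moreover,
\begin{gather}
(q-p)\cdot XAy=u_0\Phi+(u_1-u_0)\phi_+,\label{H0}\\
\dot\phi=(\lambda-u)\phi+\mu(\lambda-u_0)-kY\xi\pi.\label{H}
\end{gather}
\end{lemma}

\begin{proof}
The derivative of $J$ in a bounded, compactly supported direction $w$ is $\int\Phi w$. Let $\mu$ be the essential supremum of $\Phi$ on $\{u<u_1\}$. This set has infinite measure, so $\mu>0$ by \eqref{final}. Any unused budget, or any budget spent where $\Phi<\mu$, could be moved with profit to the part of this set where $\Phi$ is close to $\mu$. Since $\Phi\to0$, the assertions about $u$ follow.

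By \eqref{adj}, the derivative of $X(q-p)$ is $X\dot q$. It follows that both sides of \eqref{H0} have derivative $u\dot\Phi$ almost everywhere. Both tend to zero, so they agree. Finally, \eqref{H} follows from $\dot\Phi=p\cdot XAy$, \eqref{H0} and \eqref{dec}.
\end{proof}

\begin{remark}
In \cite{BPPSV} the intervention is confined to a window $[0,T]$. Optimal controls of \eqref{problem} stop intervening in finite time. Hence, for each $\tau$ and all sufficiently large $T$, the solutions of the problem with a window also solve \eqref{problem}, and our theorems apply to them.
\end{remark}

\section{The optimal control is bang-bang under assortative mixing}\label{se:ass}

In this section we assume $\det A\ge0$, (H1) and (H2). We use the continuous vector $n=(u_0-AX)q+N$. By \eqref{H0}, $n\cdot y=0$ wherever $\phi\le0$.

\begin{lemma}\label{le:max}
Suppose that at some time $s>0$ we have $\dot\Phi=0$, $\phi\le0$, $q>0$, $\pi\le0$ and $n_1\ge0$. Then $\Phi$ has a strict local maximum at $s$.
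\end{lemma}

\begin{proof}
At that time $0=\dot\Phi=(\lambda-u_0)\Phi-kY\xi\pi$ by \eqref{H}, so $\lambda\le u_0$. Also $n_1\ge0\ge n_2$, and hence $N\cdot e_-=n\cdot e_--(u_0-\lambda_-)\pi\ge0$. The function $\dot\Phi\exp\int_0^su$ is $C^1$. Its derivative at $s$ has the sign of
\[
\dot N\cdot y+N\cdot XAy=-\sum_iq_ix_if_i^2-kY\xi\,N\cdot e_-<0.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:single}
Assume $\det A\ge0$, (H1) and (H2). For every $\tau>0$, every optimal control equals $\sigma_1$ on one interval of length $\tau$, and $\sigma_0$ elsewhere.
\end{theorem}

\begin{proof}
We go backwards in time. By \eqref{N}, on an interval where $u$ is constant the vector $m=\dot q=n+(u-u_0)q$ solves
\begin{equation}\label{m}
\dot m=(u-AX)m.
\end{equation}

\emph{The final free arc.} Let $s_2$ be the essential supremum of the set $\{u>u_0\}$. After $s_2$, every nonzero solution of \eqref{m} is unbounded. Thus $q=q_\infty$ and $n=0$ on $[s_2,\infty)$. Let $\varrho$ be the ratio of the first component of $q_\infty$ to the second, and put $\ell=(1,-\varrho)$. By \eqref{N} we have $\pi(\infty)\le0$. Since $\nu$ is nonincreasing, $\varrho\le\nu(s)$ for all $s$.

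We have $\phi(s_2)=0$ and $\dot\phi(s_2)\le0$. If $\dot\phi(s_2)=0$, Lemma \ref{le:max} would give $\phi<0$ just before $s_2$, contrary to the choice of $s_2$. So there is a maximal interval $(s_1,s_2)$ on which $\phi>0$. If $s_1=0$ we are done. Assume $s_1>0$, so that $\phi(s_1)=0$.

\emph{The last lock-down.} Here $m(s_2^-)=(u_1-u_0)q_\infty>0$. Equation \eqref{m} is cooperative backwards in time, so $m>0$. Writing $m=m_2(\varrho,1)+(\ell\cdot m)(1,0)$, we get
\[
\ell\cdot\dot m=-m_2Q(\varrho)+O(1)\,\ell\cdot m,
\]
with $Q(\varrho)\ge0$ by \eqref{Q}. Both $\ell\cdot m$ and $\ell\cdot q$ vanish at $s_2$. Hence $\ell\cdot m\ge0$, $\ell\cdot q\le0$ and $\ell\cdot n\ge0$ on $(s_1,s_2)$. As $n\cdot y=0$ at $s_1$, it follows that $n_1(s_1)\ge0$.

On this interval we also have $\dot n=(u_0-AX)m$. Therefore
\[
0=n(s_1)\cdot y(s_1)=\int_{s_1}^{s_2}m(s)\cdot(X(s)A-u_0)y(s_1)\,ds.
\]
Since $x$ is strictly decreasing, the inequality $(XA-u_0)y\le0$ cannot hold at $s_1$. Put $\Lambda_i=x_if_i/y_i$. We have $\Lambda_1\le\Lambda_2$ because $\xi\ge0$, so $\Lambda_2(s_1)>u_0$.

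\emph{The preceding arc.} Let $s_0\in[0,s_1]$ be minimal with $\phi<0$ on $(s_0,s_1)$. On this interval $n=m$ is orthogonal to $y$, and by \eqref{m} it vanishes everywhere or nowhere. Thus $n_1\ge0\ge n_2$ and $\ell\cdot q\le0$ on $[s_0,s_1]$. Also $\ddot y=(XA-u_0)\dot y-x\circ f\circ f$ there, so the inequality $\dot y\le0$ would persist up to $s_1$. Hence $\Lambda_2>u_0$ on $[s_0,s_1]$.

At a point of $[s_0,s_1]$ where $\Phi>0$, the inequality $\ell\cdot q\le0$ gives $q_2>0$ and $\pi\le0$. If moreover $\dot\Phi=0$ there, the identity
\[
\dot\Phi=q\cdot(XA-u_0)y=(\Lambda_2-u_0)\Phi-q_1y_1(\Lambda_2-\Lambda_1)
\]
gives $q_1>0$. By Lemma \ref{le:max}, any such point $s>0$ is a strict local maximum of $\Phi$.

The point $s_1$ is not a local maximum, so $\dot\Phi(s_1)>0$ and $s_0<s_1$. Suppose that $s_0>0$. Then $\Phi(s_0)=\mu$. As long as $\Phi>0$, equation \eqref{H} gives $\dot\Phi\ge(\lambda-u_0)\Phi$, so $\Phi$ stays positive on $[s_0,s_1]$. It then has a positive interior minimum, a contradiction. Thus $s_0=0$ and there is one lock-down. Its length in the original time is $\tau$, because the whole budget is used.
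\end{proof}

\section{Characterization of the optimal control under disassortative mixing}\label{se:dis}

In this section we assume $\det A<0$, (H1) and (H3). By Lemma \ref{le:order} we have $h\ge c$. Equations \eqref{Yxi} and \eqref{expY} then give, for each fixed $a>0$,
\begin{equation}\label{lag}
\dot\xi\le-c\xi+CY,\qquad\xi(s)\ge cY(s)\quad\text{for }s\ge a.
\end{equation}
For a control of finite cost, we denote by $\hat s$ the time when $\lambda=u_0$.

\subsection{The value of a large budget}

Consider a point $x$ with $\nu>1$ and $\lambda\ge u_0$, and follow the flow $x'=-XAe/(e_1+e_2)$. Its trajectories describe an epidemic without lag. Along them $x_1/x_2$ decreases, so $\nu$ increases. The derivatives of $\log x_i$ are bounded and $(x_1+x_2)'=-\lambda$. Hence the flow meets the curve $\Gamma=\{\lambda=u_0\}$ inside $(0,\infty)^2$, and it does so transversally. Let $W(x)$ be the value of $x_1+x_2$ at the meeting point. The function $W$ is smooth, and we define
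\[
J^*=W(x^H).
\]

\begin{lemma}\label{le:loss}
For every control of finite cost we have $s^H<\hat s$, $-\dot W\asymp Y\xi$ on $[0,\hat s]$, and
\[
J\le W(x(\hat s))\le J^*-c\int_{s^H}^{\hat s}Y^2.
\]
\end{lemma}

\begin{proof}
By construction $\nabla W\cdot e=0$. The vector $\nabla\lambda=v\circ Ae$ is parallel to $(\nu^2,1)$, so $(1,-\nu^2)$ is tangent to $\Gamma$. On $\Gamma$, the derivative of $W$ in this direction is $1-\nu^2<0$. Projection onto $\Gamma$ along the flow is a submersion, so $\nabla W$ never vanishes. By continuity, $\nabla W=-\alpha v_-$ with $\alpha>0$. Consequently
\[
\dot W=\alpha\lambda_-Y\xi,\qquad\nabla_ZW=-AX\nabla W=\alpha\lambda_-v_-.
\]
Since $\lambda_-<0$, we get $-\dot W\asymp Y\xi$ by compactness, and $W$ increases with $Z_2$.

Consider the vertical segment from $Z(s^H)$ up to $Z^H$. On it $\lambda\ge\lambda^H>u_0$, so $s^H<\hat s$. On it also $\nu>1$, because $\nu$ is a monotone function of $\log(x_1/x_2)$, which is affine in $Z$. Thus $W(x(s^H))\le J^*$. It remains to integrate $\dot W$, using $s^H\ge c$ and \eqref{lag}.
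\end{proof}

\begin{lemma}\label{le:cont}
Suppose that at time $a$ we have $u_0<\lambda\le u_1$ and $Y=\varepsilon$, with $\varepsilon$ small. Then the control can be continued so that $J\ge W(x(a))-C\varepsilon$, at an additional cost of at most
\[
C(\lambda(x(a))-u_0)^2/\varepsilon+C\log(1/\varepsilon).
\]
\end{lemma}

\begin{proof}
First use $u=\lambda(x)$ until $\lambda=u_0$. Then $-\dot\lambda\asymp Y\asymp\varepsilon$ by \eqref{expY}, which gives the first term of the cost. Since $\int\xi\le C$ by \eqref{lag}, the function $W$ decreases by at most $C\varepsilon$.

Next use $u=u_1$ until $Y=\varepsilon^2$. This costs at most $C\log(1/\varepsilon)$, and $\int Y\le C\varepsilon$ over this stage.

Finally use $u=u_0$, and let $z$ be the integral of $Y$ from the start of this stage. Then $\lambda-u_0\le-cz$, so the derivative of $Y\exp(-\int bY)$ with respect to $z$ is at most $-cz$. This quantity starts at $\varepsilon^2$ and stays positive, so $z\le C\varepsilon$.
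\end{proof}

\begin{theorem}\label{th:value}
Assume $\det A<0$, (H1) and (H3). For all large $\tau$, the optimal value satisfies
\[
c/\tau\le J^*-J_B\le C/\tau.
\]
Moreover, any control that equals $\sigma_1$ on at most $n\ge1$ bounded intervals, of arbitrary lengths, and $\sigma_0$ elsewhere, satisfies $J\le J^*-c/n$.
\end{theorem}

\begin{proof}
Use $u=u_1$ until $Y=\varepsilon$. Since $\lambda^H<u_1$, this costs at most $C\log(1/\varepsilon)$ and leaves $|x-x^H|\le C\varepsilon$. Lemma \ref{le:cont}, with $\varepsilon$ a large multiple of $1/B$, gives the upper bound.

For the lower bounds, let $I\subset[s^H,\hat s]$ be the interval where $(u_0+\lambda^H)/2\le\lambda\le\lambda^H$. Then $\int_IY\ge c$. Applying \eqref{expY} between $0$ and the end of $I$, and using $Y\le C$, we get $|I|\le C(1+B)$. Hence $\int_IY^2\ge c/(1+B)$, and Lemma \ref{le:loss} applies.

On a subinterval $I'\subset I$ where $u\equiv u_0$ or $u\equiv u_1$, the function $Y$ is comparable to a monotone function $\hat Y$ with $|d\hat Y/ds|\asymp\hat Y$. If its values at the ends are $a$ and $a'$, then
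\[
\int_{I'}Y^2\ge c|a^2-a'^2|\ge c(a-a')^2\ge c\Big(\int_{I'}Y\Big)^2.
\]
Summing over at most $2n+1$ subintervals gives $\int_IY^2\ge c/n$.
\end{proof}

\subsection{Estimates for the adjoint variables}

From now on $u$ is optimal. We put $\omega=p_1-\nu p_2$ and $\Omega=-N\cdot e_-=|\lambda_-|\omega$.

\begin{lemma}\label{le:cone}
For all $s$ we have $\Phi>0$, $0<\pi\le C\Omega$ and $|N|\asymp|p|\asymp\Omega$. Moreover,
\begin{equation}\label{mono}
\Omega(s')+\int_s^{s'}Y|q|\le C\Omega(s)\qquad\text{for }s\le s'.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=q-p$ and $\vartheta=(1+\varepsilon_0)\nu$, where $\varepsilon_0>0$ is a small constant. We claim that at all times
\begin{equation}\label{cone}
p_1>p_2,\qquad p_1>\vartheta p_2,\qquad\pi>0.
\end{equation}
For large $s$, the last two inequalities follow from \eqref{final} and \eqref{N}. The first holds because $p_1-p_2\to0$ and its derivative $f_2w_2-f_1w_1$ is eventually negative. Suppose that \eqref{cone} holds on $(a,\infty)$. We show that it holds at $a$.

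On $[a,\infty)$, equation \eqref{H} gives $\dot\Phi\le(\lambda-u_0)\Phi$ wherever $\Phi<\mu$. If $\Phi(a)\le0$, then $\Phi$ would remain nonpositive, contrary to \eqref{final}. So $\Phi(a)>0$. Together with $\pi(a)\ge0$ and \eqref{H0}, this gives at time $a$
\begin{equation}\label{qw}
q_1>q_2,\qquad0<|q|\le Cq_1,\qquad w\cdot XAy\ge u_0\Phi>0.
\end{equation}

Suppose that $p_1=p_2$ at $a$. Then $w_1>w_2$, and $w_1>0$ by \eqref{qw}. So $\dot p_1-\dot p_2=f_2w_2-f_1w_1<0$, a contradiction.

Suppose that $p_1=\vartheta p_2$ at $a$. Since $p_1>p_2$, we have $p>0$. By \eqref{qw}, $u_0\,p\cdot y\le w\cdot(XA-u_0)y$, so $|p|\le C|w|$. Therefore
\[
w_1-\nu w_2=\pi-\varepsilon_0\nu p_2\ge-C\varepsilon_0|w|.
\]
We also have $w\cdot XAy>0$, and the two components of $XAy$ are comparable. For small $\varepsilon_0$ these facts force $w_1\ge c|w|$. Since $f_1\ge(1+c)f_2$, we obtain
\[
\frac{d}{ds}(p_1-\vartheta p_2)=-f_1w_1+\vartheta f_2w_2-\dot\vartheta p_2\le-(c-C\varepsilon_0)f_2|w|<0,
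\]
again a contradiction.

The first two inequalities in \eqref{cone} imply $\omega\ge c|p|>0$. Indeed, $\omega$ is a combination of $p_1-p_2$ and $p_1-\vartheta p_2$ with weights bounded away from zero. Now \eqref{N} gives
\begin{equation}\label{pi}
\dot\pi=(u-\lambda_-)\pi-\Omega-\dot\nu q_2.
\end{equation}
If $\pi(a)=0$, then $q_2(a)>0$ and $\dot\pi<0$ near $a$, which is impossible. This proves \eqref{cone}, and with it \eqref{qw} and $|N|\asymp|p|\asymp\Omega$ at all times.

Finally,
\[
\dot\omega=-(f_1-f_2)q_1-f_2\pi+O(Y|p|)\le-cY|q|+CY\omega.
\]
Since $\int Y\le C$, this gives \eqref{mono}. Integrating \eqref{pi} backwards from infinity, and using \eqref{mono} and $|\dot\nu|\le CY$, we get $\pi\le C\Omega$.
\end{proof}

We now multiply $p,q,\mu$ by a common positive factor so that $\Omega(0)=1$, and we put $\epsilon=\sqrt\mu$. Since $\Phi\ge\mu$ where $u>u_0$, inequality \eqref{mono} gives $\mu B\le C\int\Phi\le C$. Thus $\epsilon\to0$ as $B\to\infty$.

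Fix $0<\delta<\sigma_0\lambda^H-1$, and let $s_\delta\in(s^H,\hat s)$ be the time when $\lambda=(1+\delta)u_0$. From here on $B$ is large, and constants may depend on $\delta$. As $\delta$ is arbitrary, an estimate proved up to $s_\delta$ may afterwards be used up to $s_{\delta/2}$. Since $Z\ge Z^{(1)}$ and $\lambda^H<u_1$, there is a constant $S_0$ such that $\lambda\le u_1-c$ after $S_0$. By \eqref{expY}, $Y$ decays exponentially during lock-downs after $S_0$, and grows exponentially on free arcs before $s_\delta$.

\begin{lemma}\label{le:bounds}
On $[0,s_\delta]$ we have $\Omega\asymp1$, $\pi\asymp1$ and $\mu\le CY$.
\end{lemma}

\begin{proof}
We first show that $Y$ is small after a bounded time. Lemma \ref{le:loss} and Theorem \ref{th:value} give $\int_{s^H}^{\hat s}Y^2\le C/B$. As $\log Y$ is uniformly Lipschitz and $\hat s-s^H\ge c$, the maximum of $Y$ on $[s^H,\hat s]$ tends to zero. Hence $s^H\to\infty$ and $s_{\delta/2}-s_\delta\to\infty$.

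Any weak$^*$ limit of optimal controls therefore has $Z_1(\infty)\le Z_1^H$, so it equals $u_1$ by Lemma \ref{le:order}. For fixed $S_1$ it follows that $\int_{S_1}^{s^H}y_1\to Z_1^H-Z_1^{(1)}(S_1)$. Given $\varepsilon>0$, we can thus choose $S_1\ge S_0$ so that $Y\le\varepsilon$ on $[S_1,\hat s]$ for all large $B$. The weak$^*$ convergence also provides $S\in[S_1,S_1+1]$ with $\phi(S)\ge0$.

We claim that on $[S,s_\delta]$
\begin{equation}\label{qb}
\mu\le CY\Omega,\qquad|q|\le C\Omega,
\end{equation}
with $C$ independent of $\varepsilon$. Note that $|q|\le C(\Phi/Y+\pi)$.

Let $\phi(s)\ge0$. Integrate $|\dot\phi|\le CY\Omega$ forwards to the first zero of $\phi$. By \eqref{mono} and the decay of $Y$, we get $\phi(s)\le CY(s)\Omega(s)$. Then \eqref{H} gives $\mu\le CY\Omega$, and \eqref{qb} holds at $s$.

Let $\phi(s)<0$, and let $a\ge S$ be the preceding zero of $\phi$. On $[a,s]$ we have $Y\ge cY(a)$ and $\Phi\le\mu\le CY(a)\Omega(a)$, so $|q|\le C\Omega(a)$. Since $|\dot\Omega|\le CY(|q|+\Omega)$,
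\[
|\Omega(s)-\Omega(a)|\le C\Omega(a)\int_a^sY\le C\Omega(a)Y(s)\le C\varepsilon\,\Omega(a).
\]
Fixing $\varepsilon$ small, we get $\Omega(a)\le2\Omega(s)$, and \eqref{qb} follows.

The system \eqref{adj} is linear with bounded coefficients, so \eqref{mono} extends \eqref{qb} to the bounded interval $[0,S]$. Hence $|\dot\Omega|\le CY\Omega$ and $\Omega\asymp1$ on $[0,s_\delta]$.

Finally, $Yq_2=\Phi-\pi y_1$ gives $q_2\ge-C\pi$. By \eqref{pi}, $\dot\pi\le C\pi-c$ on $[s,s+1]$ for every $s\le s_\delta$. Since $\pi(s+1)>0$, we conclude that $\pi(s)\ge c$.
\end{proof}

Put $\eta=Y\pi$ and $\psi=\dot\Phi/Y$. In the Supplement we show that
\begin{equation}\label{nf}
\begin{aligned}
\dot\eta&=k\eta-\Omega Y+Y\mathcal L(\eta,\Phi),&\qquad\dot\Omega&=\mathcal L(\eta,\Phi,Y\psi,Y\Omega),\\
\dot\psi&=\chi-bY\psi,&\chi&=k(\Omega\xi-h\eta)+\mathcal L(\Phi,\xi\eta).
\end{aligned}
\end{equation}
Here each $\mathcal L$ is a linear combination of its arguments, with coefficients that are smooth functions of $(x,\xi)$. We also put $P=\psi+\Omega\xi+h\eta$.

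\begin{lemma}\label{le:scale}
Let $L=\log(1/\epsilon)$. We have $\phi(0)>0$, and the first zero $s_1$ of $\phi$ satisfies $s_1\asymp L$. Moreover $Y\le C\epsilon$ on $[s_1,s_\delta]$, and $s_\delta\ge c/\epsilon$. On $[CL,s_\delta]$ we have
\begin{equation}\label{good}
Y\asymp\epsilon,\qquad P\asymp\epsilon,\qquad\xi+|\psi|\le C\epsilon,\qquad|\phi|\le C\epsilon^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\phi>-\mu$, equation \eqref{H} and Lemma \ref{le:bounds} give $\dot\phi\le C\phi_++C\mu-cY\xi$. Suppose that $\phi(s)\le0$ with $s\le s_\delta$. Then $\phi\le C\mu$ on $[s,s+1]$, and integration gives $\int_s^{s+1}Y\xi\le C\mu$. By \eqref{lag} and \eqref{expY}, $Y(s)\le C\epsilon$.

In particular $\phi(0)>0$. Up to $s_1$ we have $u=u_1$, so $\lambda(s_1)>\lambda^H$ and $s_1<s_\delta$. As $Y(s)\ge ce^{-u_1s}$, we get $s_1\ge cL>S_0$. Since $Y$ decays where $\phi>0$, it follows that $Y\le C\epsilon$ on $[s_1,s_\delta]$. Consequently $s_\delta-s_1$ and $s_{\delta/2}-s_\delta$ are at least $c/\epsilon$.

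On the other hand $Y\ge c\epsilon^2$ by Lemma \ref{le:bounds}. So every subinterval of $[S_0,s_\delta]$ without zeros of $\phi$ has length at most $CL$. Thus $s_1\le CL$, and \eqref{lag} gives $\xi\le C\epsilon$ on $[CL,s_\delta]$.

The leading terms of \eqref{Yxi} and \eqref{nf} cancel in $\dot P$, leaving $|\dot P|\le C\epsilon^2+C\epsilon|P|$ on this interval. By Rolle's theorem, each of its points is within distance $CL$ of a zero of $\psi$. At such a zero,
\[
P=\Omega\xi+h\eta\le C\epsilon.
\]
Since $\epsilon L\to0$, we obtain $|P|+|\psi|\le C\epsilon$ throughout.

Now integrate $\dot\phi=Y\psi$ to the nearest zero of $\phi$, forwards if $\phi>0$ and backwards if $\phi<0$. In both cases $Y$ decays in the direction of integration. After enlarging the constant in $CL$, this gives $|\phi|\le C\epsilon Y$. Then \eqref{H} yields $c\epsilon^2\le C\epsilon Y$, that is, $Y\ge c\epsilon$. Hence $P\ge h\eta\ge c\epsilon$ at the zeros of $\psi$, and the bound on $\dot P$ extends this to the whole interval.
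\end{proof}

\subsection{The singular arc and its junction}

Consider a subinterval of $[S_0,s_\delta]$ on which \eqref{good} holds. Let $\bar Y,\bar\xi,\bar\eta,\bar\psi,\bar\chi,\bar P$ denote the corresponding quantities divided by $\epsilon$, and let $\bar\Phi=\Phi/\epsilon^2$. All of them are bounded. Define
\[
\varphi=\frac{\phi}{\epsilon Y},\qquad\zeta=\dot{\bar\chi}.
\]
In the variables $x,\Omega,\bar Y,\bar\xi,\bar\eta,\bar\psi,\bar\Phi$, the control appears only in the equation for $\bar Y$. Moreover $\bar\chi$ does not depend on $\bar Y$. Hence \eqref{Yxi} and \eqref{nf} give
\begin{equation}\label{zeta}
\zeta=2kh\Omega\bar Y-k^2(\Omega\bar\xi+h\bar\eta)+\epsilon R,
\end{equation}
where $R$ is a smooth function of these variables and $\epsilon$, and does not involve $u$. We obtain the chain
\begin{equation}\label{chain}
\begin{aligned}
\dot\varphi&=\bar\psi+(u-\lambda+O(\epsilon))\varphi,&\qquad\dot{\bar\psi}&=\bar\chi+O(\epsilon)\bar\psi,\\
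\dot{\bar\chi}&=\zeta,&\dot\zeta&=2kh\Omega\bar Y(\lambda-u)+k^2\bar\chi+O(\epsilon).
\end{aligned}
\end{equation}
Let $F=\bar\psi\bar\chi-\varphi(\zeta-k^2\bar\psi)$. By \eqref{zeta}, $\zeta-k^2\bar\psi=2kh\Omega\bar Y-k^2\bar P+O(\epsilon)$. Therefore
\[
\dot F=\bar\chi^2+k^2\bar\psi^2+k^2\bar P(u-\lambda)\varphi+O(\epsilon)\big(|\bar\psi\bar\chi|+|\varphi|\big).
\]
Lemma \ref{le:pmp} gives $(u-\lambda)\varphi\ge c|\varphi|$. Thus, for large $B$,
\begin{equation}\label{F}
\dot F\ge c\big(\bar\chi^2+\bar\psi^2+|\varphi|\big).
\end{equation}

\begin{lemma}\label{le:core}
The function $\phi$ vanishes identically on $[CL,s_\delta]$.
\end{lemma}

\begin{proof}
Let $r\ge1$ be such that \eqref{good} holds on $I_r=[s-r,s+r]$, and put
\[
E(r)=\int_{I_r}\big(\bar\chi^2+\bar\psi^2+|\varphi|\big).
\]
By \eqref{F}, $E(r)\le C(|F(s-r)|+|F(s+r)|)\le C$.

Suppose that $E(1)>0$. Take any subinterval of $I_r$ of length $l\le1$, and a bump function of unit mass rescaled to that subinterval. Integrating by parts in \eqref{chain}, the averages of $\bar\psi$ and $\zeta$ against the bump are bounded by $Cl^{-2}E$ and $Cl^{-3/2}E^{1/2}$, respectively. Their oscillations on the subinterval are bounded by $Cl^{1/2}E^{1/2}$ and $Cl$. Choosing $l=cE^{1/5}$, we get
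\[
|\bar\psi|\le CE^{3/5},\qquad|\zeta|\le CE^{1/5}\qquad\text{on }I_r.
\]
Inserting these bounds in $F(s\pm r)$ gives
\[
E\le C\big(E^{3/5}(E')^{1/2}+E^{1/5}E'\big).
\]
Hence $E'\ge cE^{4/5}$ and $E(r)\ge c(r-1)^5$. This contradicts $E\le C$ once $r$ exceeds a constant. So $\phi$ vanishes at every point that lies at least this far inside the interval of Lemma \ref{le:scale}. Applying that lemma with $\delta/2$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume $\det A<0$, (H1) and (H3), and fix $0<\delta<\sigma_0\lambda^H-1$. There are $c,C,\tau_0>0$ such that the following holds for every $\tau\ge\tau_0$ and every optimal control $\sigma$. The time $t_\delta$ at which $\sigma_0\lambda(x)=1+\delta$ satisfies $c\tau\le t_\delta\le C\tau$, and there are times
\[
c\log\tau\le t_1<t_2\le C\log\tau
\]
with these properties:
\begin{enumerate}
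\item \emph{(Hammer.)} $\sigma=\sigma_1$ on $[0,t_1)$.
\item \emph{(Infinitely many lock-downs.)} There is a sequence $t_1<r_1<r_2<\cdots$ converging to $t_2$ such that $\sigma$ equals $\sigma_1$ and $\sigma_0$ alternately on the intervals $(r_j,r_{j+1})$.
\item \emph{(Dance.)} On $[t_2,t_\delta]$ the control is smooth, $\sigma_1<\sigma<\sigma_0$, and
\[
|\sigma\lambda(x)-1|\le C/\tau,\qquad c/\tau\le y_1+y_2\le C/\tau.
\]
\item After $t_\delta$, the fraction of the budget that is spent and the fraction of the population that becomes infected are both at most $C_0\delta$, where $C_0$ does not depend on $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in the time $s$, which is comparable to $t$. Item 1 holds up to the time $s_1\asymp L$ of Lemma \ref{le:scale}. Let $s_2$ be minimal with $\phi\equiv0$ on $[s_2,s_\delta]$. By Lemma \ref{le:core}, $s_1\le s_2\le CL$.

\emph{The dance.} On $[s_2,s_\delta]$ we have $\psi=\chi=0$ and $\Phi=\epsilon^2$. Equations \eqref{H} and \eqref{nf} give
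\[
k\xi\eta=\epsilon^2(\lambda-u_0),\qquad\Omega\xi-h\eta=O(\epsilon^2).
\]
Hence $\xi\asymp\eta\asymp\epsilon$, and $Y\asymp\epsilon$ by Lemma \ref{le:bounds}. So \eqref{good} holds on all of $[s_2,s_\delta]$, including its left endpoint. The equation $\dot\zeta=0$ is affine in $u$, with nonzero coefficient. It determines $u$ as a smooth function of the state and adjoint variables, and \eqref{chain} gives $u=\lambda+O(\epsilon)\in(u_0,u_1)$.

We have $\lambda(s_2)\ge\lambda^H-C\epsilon L$, so $s_\delta-s_2\asymp1/\epsilon$. As $u-u_0\ge c$ on this arc, the budget constraint gives $1/\epsilon\le CB$. On the other hand,
\[
c\epsilon\le\int_{s^H}^{s_\delta}Y^2\le C/B
\]
by Lemma \ref{le:loss} and Theorem \ref{th:value}. Thus $\epsilon\asymp1/\tau$. This proves item 3 and the bounds on the times.

\emph{The junction.} At $s_2$ the functions $\varphi,\bar\psi,\bar\chi,\zeta$ and $F$ vanish. By continuity, there is an interval $I=(s_2-l,s_2)$ on which \eqref{good} holds, with constants changed by a factor of two, and $|\bar\chi|\le\epsilon$. By \eqref{F} and the minimality of $s_2$, we have $F<0$ on $I$. At a zero of $\phi$ we have $F=\bar\psi\bar\chi$, so $\bar\psi\ne0$. Thus all zeros of $\phi$ in $I$ are simple.

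Suppose that they do not accumulate at $s_2$, and that $\phi>0$ just before $s_2$. Then $u=u_1$ and $\dot\zeta<0$ there, by \eqref{chain}. Integrating the chain backwards from $s_2$, we find successively $\zeta>0$, $\bar\chi<0$, $\bar\psi>0$ and $\varphi<0$. This is a contradiction. The case $\phi<0$ is the same with all signs reversed. This proves item 2, and also that $s_1<s_2$.

\emph{The remainder.} In this step, constants without a subscript $\delta$ do not depend on $\delta$. Between $s_\delta$ and $\hat s$ we have $\int Y\le C\delta$. The fraction infected after $\hat s$ is $W(x(\hat s))-J_B\le J^*-J_B\le C/B$. This proves the assertion about infections.

Let $B_\delta$ be the cost incurred after $s_\delta$. We modify the control from that time on. First we use $u_0$ or $u_1$ for a time at most $C_\delta$, to bring $Y$ to the value $\delta/B$. Meanwhile $Y+\xi\le C_\delta/B$, so $W$ decreases by at most $C_\delta/B^2$. Then we apply Lemma \ref{le:cont}. Since $W(x(s_\delta))\ge J_B$, for large $B$ we obtain
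\begin{equation}\label{save}
J_{B'}\ge J_B-C\delta/B,\qquad\text{where }B'=B-B_\delta+C\delta B.
\end{equation}

Before the normalization, \eqref{mono} and \eqref{final} give $\Omega(0)\ge c\,\Omega(\infty)\ge c$. So the original multiplier $\mu$ is at least $c\epsilon^2\ge c/B^2$, where we use $\epsilon\asymp1/B$ for one fixed value of $\delta$. Additional budget spent on the singular arc increases $J$ at the rate $\mu$. The lower right derivative of the nondecreasing function $J_B$ is therefore at least $c/B^2$, for all large $B$. If $B'<B$, this gives
\[
J_B-J_{B'}\ge c\min\{B-B',B/2\}/B^2.
\]
Comparing with \eqref{save}, we get $B_\delta\le C_0\delta B$ for small $\delta$. If $B'\ge B$, this bound is immediate. For the remaining values of $\delta$ it holds after enlarging $C_0$.
\end{proof}

\section{Examples}\label{se:ex}

\subsection{Nearly homogeneous mixing}

For $0<\varepsilon<1$, consider
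\[
A_+=\begin{pmatrix}1+\varepsilon&1\\1&1\end{pmatrix},\qquad A_-=\begin{pmatrix}1&1\\1&1-\varepsilon\end{pmatrix}.
\]
In each case, assume $\sigma_1\lambda(x^0)<1<\sigma_0\lambda(x^0)$, and let $y^0$ be a small positive eigenvector of $X^0A$. Theorem \ref{th:single} applies to $A_+$ and Theorem \ref{th:main} applies to $A_-$, with a threshold $\tau_0$ that depends on the data. Homogeneous mixing thus lies on the boundary between the two behaviours. With strict inequalities in (H1), the hypotheses of Theorem \ref{th:main} define an open set of data.

\subsection{Stars and bipartite networks}

Consider the node-based mean-field SIR model on a bipartite graph in which the degree and the initial state are constant on each side. A star is one such graph. After rescaling $\sigma$, this is our model with $a_{11}=a_{22}=0$ and $a_{12}=1$. Here $\lambda=\sqrt{x_1x_2}$, and (H1) reads
\[
\sqrt{x_1^0/x_2^0}\le y_1^0/y_2^0<1.
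\]
The flow that defines $W$ preserves $\sqrt{x_2}-\sqrt{x_1}$. Under (H1) and (H3), Theorems \ref{th:value} and \ref{th:main} therefore hold with
\[
J^*=\Big(\sqrt{x_2^H}-\sqrt{x_1^H}\Big)^2+\frac2{\sigma_0}.
\]

\section{Conclusions}\label{se:con}

The answers to the questions of \cite{BPPSV} depend on the pattern of contacts. For two groups with $\det A\ge0$, under (H1) and (H2), neither splitting the lock-down nor softening it helps. For $\det A<0$, under (H1) and (H3) and with a large budget, the lock-down should start at once, infinitely many lock-downs are used, and almost all the budget goes to mild measures. Keeping prevalence low is then optimal even though neither the objective nor the constraints penalize a high peak.

We have not proved uniqueness or computed the threshold $\tau_0$. We also do not describe the control between $t_1$ and $r_1$, or after $t_\delta$. It would be interesting to know which property of a contact matrix with more than two groups takes the place of the sign of the determinant.

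\section{Supplement}

We first derive \eqref{Yxi}. Put $\hat y=y/Y=e+\xi e_-$. Since $\dot x=-YXA\hat y$, the time derivative of any smooth function of $x$ is $Y$ times a smooth function of $(x,\xi)$. From $Y=v\cdot y$ we get $\dot Y=(\lambda-u)Y+Y\dot v\cdot\hat y$, which is the first equation. By \eqref{dec},
\begin{equation}\label{yhat}
\dot{\hat y}=-k\xi e_--bY\hat y.
\end{equation}
As $\xi=v_-\cdot\hat y$ and $v_-\cdot e=0$, it follows that
\[
\dot\xi=-k\xi-bY\xi+\xi\,\dot v_-\cdot e_--v_-\cdot\dot e.
\]
Differentiating $XAe=\lambda e$ and multiplying by $v_-$ gives $k\,v_-\cdot\dot e=-Yv_-\cdot(x\circ A\hat y\circ Ae)$. This yields the second equation, with
\begin{equation}\label{h}
kh=v_-\cdot(x\circ Ae\circ Ae)=\lambda\,(Ae)_2\,e_1e_2\,(\nu-1).
\end{equation}

We now derive \eqref{nf}. In the basis $(v,v_-)$,
\[
Yq=(\Phi-\xi\eta)v+\eta v_-,\qquad N=(\psi+\xi\Omega)v-\Omega v_-.
\]
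Equations \eqref{Yxi}, \eqref{N} and \eqref{pi} give
\[
\dot\eta=(k+bY)\eta-\Omega Y-\dot\nu\,Yq_2,\qquad\dot\Omega=Ae_-\cdot(x\circ A\hat y\circ Yq)+\dot\nu N_2.
\]
These have the form stated in \eqref{nf}. Finally $\psi=N\cdot\hat y$, so \eqref{N} and \eqref{yhat} give
\[
\dot\psi=k\Omega\xi-bY\psi-Yq\cdot(x\circ A\hat y\circ A\hat y).
\]
By \eqref{h}, the last scalar product equals $kh\eta+\mathcal L(\Phi,\xi\eta)$.

\end{document}
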